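# GAUSSIAN ANCHORING IN LINEAR COORDINATES: A SHORT PROOF OF THE SNARL ENERGY IDENTITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-Normalizing Anchored MaxEnt Reinforcement Learning (SNARL) is built on one result about variance-preserving corruption: the energy of a corrupted policy is continuously differentiable, its space and time derivatives are explicit conditional means, and its Gaussian limit fixes its additive constant. The existing proof bounds the corruption kernel separately in the interior and near the endpoint, and passes three limits through an integral. We give a proof that needs one bound and no convergence theorem. In suitable coordinates, the noise is a linear function of the parameters and the Gaussian endpoint is an interior point. The result then follows from the chain rule and the bounded Hessian of the Gaussian density. The same coordinates shorten the accompanying analysis of the anchor bias, where one reflection identity replaces four differentiations under an integral and gives an explicit remainder at every noise level.

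## 1 INTRODUCTION

Maximum-entropy reinforcement learning needs the log-density of the policy, which an implicit generator does not supply. SNARL (Anonymous, 2027) estimates it by corrupting sampled actions with Gaussian noise, regressing on the derivatives of the resulting energy, and anchoring that energy where the noise dominates. Its main result is its Lemma 1, stated formally as Lemma A.1, which identifies the regression targets and the anchor. Its Proposition A.2 measures the bias caused by anchoring before the noise level reaches one. We reprove both statements in full and keep their numbering.

The formulas in the lemma are easy to obtain by formal differentiation. The work lies in justifying them, and two features of the usual parameterization add to it. First, the noise level $t$ enters the kernel through both its mean and its variance, so the derivative bounds hold only locally. Second, the time derivative of the kernel is singular at $t=1$, so the endpoint needs its own argument.

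Both features come from the coordinates. Up to an explicit factor, the corrupted density is an average of a fixed bounded function composed with a random linear map. This average is regular on all of $\mathbb R^{d+1}$, and every singularity is confined to a deterministic change of variables outside the expectation.

This observation has three consequences:

- **One estimate for the main lemma.** A global Hessian bound gives differentiability, continuity of the derivatives, both score identities, and the Gaussian limit.
- **One identity for the anchor bias.** Pairing each point with its reflection gives both the bound at finite noise and the expansion at the endpoint.
- **An explicit remainder.** For actions in $[-1,1]^d$, the error in that expansion is at most $4d^2(1-t)^2/t^2$ for every $t\in(0,1)$.

## 2 Related work

**Score Identities.** The space identity is the Tweedie–Miyasawa formula (Robbins, 1956; Miyasawa, 1961; Efron, 2011), which underlies denoising score matching (Vincent, 2011). The time identity appears in Yu et al. (2025) and, for variance-exploding noise, in Guth et al. (2025), who also fix the additive constant at a high noise level. Both are instances of Fisher's identity for latent-variable models (see Louis, 1982). The shortest derivations differentiate the mixture and divide by it, taking the exchange with the integral as given (Pauline et al., 2025, Lemma 37). Complete treatments justify the exchange by dominated convergence (Brosse & Dalalyan, 2026, Lemma 13; Anonymous, 2027).

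**Divergences at Low Signal-to-Noise Ratio.** Bandeira et al. (2017) relate divergences between Gaussian mixtures to differences of moments. For mixtures with a common covariance, Katsevich & Bandeira (2020, Theorem 2.1) use a Taylor expansion to obtain a remainder of the same order as ours. Theorem 2.5 of Chen & Niles-Weed (2020), applied to a standard Gaussian and the policy, already gives the leading term of the anchor bias and its order for centered policies. These results also cover higher moments, which we do not treat.

**Elementary Tools.** Our coordinates are the usual signal-to-noise normalization of a Gaussian channel (Guo et al., 2005). Averaging the Taylor inequality for a function with Lipschitz gradient is routine in optimization; for the inequality, see Nesterov (2004). Symmetrizing with an independent copy is classical, and integrating a product of two likelihood ratios is familiar from second-moment arguments in testing (Ingster & Suslina, 2003). The quartic lower bound on $\log\cosh$ is also standard and is used for Gaussian free energies by Chu & Raginsky (2026). Our contribution is to combine these tools into shorter proofs. No result cited in this section is assumed below.

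## 3 Preliminaries

All statements concern one fixed state $s$, which we omit from the notation. Constants such as the offset $c$ may therefore depend on $s$. We write $\pi$ for the action distribution on $\mathbb R^d$ and

$$q(u)=(2\pi)^{-d/2}e^{-\|u\|^2/2}$$

for the standard Gaussian density. Matrix norms are operator norms.

**Variance-Preserving Corruption.** For independent $a\sim\pi$ and $z\sim q$, the corrupted action at level $t\in(0,1)$ is $a^{(t)}=\sqrt{1-t}\,a+\sqrt t\,z$. The value of the noise that carries $a$ to a given point $x$ is

$$\zeta=\zeta(x,t)=\frac{x-\sqrt{1-t}\,a}{\sqrt t}. \tag{1}$$

Given $a$, the corrupted action has density $t^{-d/2}q(\zeta)$ at $x$. Its marginal density and Bayes' rule therefore read

$$p_t(x)=t^{-d/2}\,\mathbb E_a[q(\zeta)],\qquad
\mathbb E\big[g(a,z)\mid a^{(t)}=x\big]=\frac{\mathbb E_a[q(\zeta)\,g(a,\zeta)]}{\mathbb E_a[q(\zeta)]}. \tag{2}$$

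These formulas specify both quantities at every $x$, and they are the versions used in SNARL. The energy is $U(x,t)=-\log p_t(x)$.

**Anchor Loss.** When the candidate energy $U+c$ is anchored at level $t=t_{\max}$, its population loss is

$$\mathcal L(c)=d^{-2}\,\mathbb E_{X\sim q}\Big[\big(U(X,t)+c+\log q(X)\big)^2\Big]. \tag{3}$$

## 4 Gaussian anchoring in linear coordinates

This section describes the two arguments. Appendix A contains the formal statements and complete proofs.

### 4.1 Obtaining the Energy Identities from One Hessian Bound

**Lemma 1** (informal)**.** *The energy $U$ is continuously differentiable. Its space and time derivatives are the conditional means of*

$$\frac z{\sqrt t}\qquad\text{and}\qquad\frac d{2t}-\frac{\|z\|^2}{2t}+\frac{\langle z,a\rangle}{2\sqrt t\sqrt{1-t}},$$

*and it tends to $-\log q$ as $t\to1$. These properties determine $U$.*

The proof separates the random part of (1) from its dependence on $(x,t)$. Let $A=[\,I\;\;{-a}\,]$, a random $d\times(d+1)$ matrix, and put

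$$F(v)=\mathbb E_a[q(Av)]\quad(v\in\mathbb R^{d+1}),\qquad v(x,t)=\frac{(x,\sqrt{1-t})}{\sqrt t}. \tag{4}$$

Then $\zeta=A\,v(x,t)$, so

$$U(x,t)=\frac d2\log t-\log F\big(v(x,t)\big). \tag{5}$$

The function $F$ is continuously differentiable everywhere because $q$ has a bounded Hessian and $A$ is square integrable. The score identities are the chain rule applied to (5), and the endpoint is the value $F(x,0)=q(x)$.

### 4.2 Obtaining the Anchor Bias by Reflection

The minimizer of (3) is $-\mathrm{KL}(q\|p_t)$. Estimating it amounts to averaging $\log F(y,\sigma)$ over a centered Gaussian $y$, where $\sigma^2=(1-t)/t$. By symmetry, we may average $\frac12\log[F(y,\sigma)F(-y,\sigma)]$ instead. This product is an expectation over two independent actions, and exchanging them turns the exponential of the linear term into a hyperbolic cosine. Odd powers of $\sigma$ thus disappear before any approximation is made, and scalar inequalities finish the estimate.

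## 5 Comparison of proofs

Table 1 lists the analytic steps in the two treatments.

*Table 1: How each claim is justified.*

| Claim | Anonymous (2027) | This paper |
|---|---|---|
| Differentiability | Bounds on kernel derivatives over compact sets; dominated convergence | One global Hessian bound |
| Continuity of derivatives | The same bounds; a second passage to the limit | The same Hessian bound |
| Gaussian endpoint | A separate kernel bound; a third passage to the limit | Evaluation of $F$ at $(x,0)$ |
| Bias expansion | Parity lemma; cumulant bounds; four differentiations under an integral; computation of Taylor coefficients | Identity (14) and scalar inequalities |
| Bias bound at finite noise | A separate argument using the Gaussian KL formula | Identity (14) and $\cosh\ge1$ |

The classical proof of the main lemma is already short, so the saving in length there is modest. The new proof is simpler in that it removes the localization, every use of dominated convergence, and the separate endpoint estimate. The saving for the anchor bias is larger. The arguments for uniqueness up to a constant and for minimizing (3) are immediate, and ours are the same as in SNARL.

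We use the finite second moment that SNARL assumes, but not its assumption that $\pi$ has a density. The dominated convergence argument can also be carried out with no moment assumption (Brosse & Dalalyan, 2026). We do not claim that extension.

## 6 Conclusion

Writing the noise as a random linear function of deterministic coordinates reduces the SNARL energy identities to one Taylor estimate and the chain rule. A reflection in the same coordinates gives the anchor bias with an explicit error. As in the original statements, the bias analysis assumes that both derivatives are matched exactly, so it does not bound the error of a trained network.

## Reproducibility Statement

Appendix A.1 proves the main lemma and Appendix A.2 proves the proposition on anchor bias. Apart from the definitions and identities (1)–(5), they use only calculus, Jensen's inequality, and standard Gaussian moments. No claim depends on a numerical computation.

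## Use of Large Language Models

A large language model produced the text and proofs of this paper. The proofs have not been checked with a proof assistant.

## References

Anonymous. SNARL: Self-normalizing anchored maximum-entropy reinforcement learning. Under review at ICLR, 2027.

Afonso S. Bandeira, Philippe Rigollet, and Jonathan Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546, 2017.

Nicolas Brosse and Arnak S. Dalalyan. Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190, 2026.

Hong-Bin Chen and Jonathan Niles-Weed. Asymptotics of smoothed Wasserstein distances. arXiv:2005.00738, 2020.

Yifeng Chu and Maxim Raginsky. Upper and lower bounds on expected soft maxima of Gaussian processes. arXiv:2606.22611, 2026.

Bradley Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496):1602–1614, 2011.

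Dongning Guo, Shlomo Shamai, and Sergio Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4):1261–1282, 2005.

Florentin Guth, Zahra Kadkhodaie, and Eero P. Simoncelli. Learning normalized image densities via dual score matching. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2506.05310.

Yuri I. Ingster and Irina A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Anya Katsevich and Afonso S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. arXiv:2006.15202, 2020.

Thomas A. Louis. Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 44(2):226–233, 1982.

Koichi Miyasawa. An empirical Bayes estimator of the mean of a normal population. *Bulletin of the International Statistical Institute*, 38:181–188, 1961.

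Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Vincent Pauline, Tobias Höppe, Kirill Neklyudov, Alexander Tong, Stefan Bauer, and Andrea Dittadi. Foundations of diffusion models in general state spaces: A self-contained introduction. arXiv:2512.05092, 2025.

Herbert Robbins. An empirical Bayes approach to statistics. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pp. 157–163, 1956.

Pascal Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23(7):1661–1674, 2011.

Hanlin Yu, Arto Klami, Aapo Hyvärinen, Anna Korba, and Omar Chehab. Density ratio estimation with conditional probability paths. In *International Conference on Machine Learning*, 2025. arXiv:2502.02300.

## A Derivation

### A.1 Precise statement and proof of Lemma 1

**Lemma A.1** (Energy identities and Gaussian limit)**.** *Suppose $\mathbb E\|a\|^2<\infty$. Then $p_t(x)>0$ and $U$ is continuously differentiable on $\mathbb R^d\times(0,1)$. At every point of this set,*

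$$\nabla_xU(x,t)=\mathbb E\left[\frac z{\sqrt t}\,\middle|\,a^{(t)}=x\right], \tag{6}$$

$$\partial_tU(x,t)=\mathbb E\left[\frac d{2t}-\frac{\|z\|^2}{2t}+\frac{\langle z,a\rangle}{2\sqrt t\sqrt{1-t}}\,\middle|\,a^{(t)}=x\right], \tag{7}$$

*and for every $x$,*

$$\lim_{t\to1}U(x,t)=\frac{\|x\|^2}2+\frac d2\log(2\pi). \tag{8}$$

*Any differentiable $\hat U$ on $\mathbb R^d\times(0,1)$ with the derivatives (6) and (7) equals $U+c$ for a constant $c$. If $\hat U$ also has the limit (8), then $c=0$.*

*Proof.* The Hessian of $q$ at $u$ is $(uu^\top-I)q(u)$, whose norm is at most $\max(1,\|u\|^2)\,e^{-\|u\|^2/2}\le1$. For each $a$, the Hessian of $f_a(v)=q(Av)$ therefore has norm at most $\|A\|^2=1+\|a\|^2$. Hence, for all $v,h\in\mathbb R^{d+1}$,

$$\begin{aligned}
\big|f_a(v+h)-f_a(v)-\langle\nabla f_a(v),h\rangle\big|&\le\tfrac12(1+\|a\|^2)\|h\|^2,\\
\|\nabla f_a(v+h)-\nabla f_a(v)\|&\le(1+\|a\|^2)\|h\|.
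\end{aligned} \tag{9}$$

Since $\nabla f_a(0)=0$, the second line shows that $\nabla f_a(v)$ is integrable. Now average (9) over $a$. The first line says that $F$ is differentiable, with

$$\langle\nabla F(v),h\rangle=-\mathbb E_a\big[q(Av)\,\langle Av,Ah\rangle\big], \tag{10}$$

and the second says that $\nabla F$ is Lipschitz.

As $q>0$, both $F$ and $p_t$ are positive, and (5) shows that $U$ is continuously differentiable. As $t\to1$, we have $v(x,t)\to(x,0)$, where $F$ takes the value $q(x)$. This gives (8).

Let $\partial$ be any partial derivative in $(x,t)$. Since $A\,v(x,t)=\zeta$ and $A\,\partial v(x,t)=\partial\zeta$, the chain rule in (5) and (10) gives

$$\partial U=\frac d2\,\partial\log t+\frac{\mathbb E_a[q(\zeta)\,\langle\zeta,\partial\zeta\rangle]}{\mathbb E_a[q(\zeta)]}. \tag{11}$$

From (1), with $e_i$ the $i$th coordinate vector,

$$\partial_{x_i}\zeta=\frac{e_i}{\sqrt t},\qquad\partial_t\zeta=-\frac\zeta{2t}+\frac a{2\sqrt t\sqrt{1-t}}.$$

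Inserting these in (11) and using (2) gives (6) and (7).

Lastly, $\hat U-U$ has zero derivative on a convex open set, so it is a constant $c$. If $\hat U$ and $U$ have the same limit (8), then $c=0$. □

### A.2 The anchor bias at a finite noise level

By Lemma A.1, the energies that match both derivatives are exactly the functions $U+c$. It remains to find the constant that the anchor chooses.

**Proposition A.2** (Anchor bias with an explicit remainder)**.** *Suppose $\mathbb E\|a\|^2<\infty$. Fix $t=t_{\max}\in(0,1)$, and put $K=\mathrm{KL}(q\|p_t)$ and $m=\mathbb E[a]$. The loss (3) is finite, and its unique minimizer is $c^\star=-K\le0$. If $\pi$ is supported on $[-1,1]^d$, then also*

$$K\le\frac{d(1-t)}t,\qquad\left|K-\frac{1-t}2\|m\|^2\right|\le4\left(\frac{d(1-t)}t\right)^2. \tag{12}$$

*In particular, for such a policy, $K=\frac{1-t}2\|m\|^2+O((1-t)^2)$ as $t\to1$, and $K=O((1-t)^2)$ if $m=0$.*

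*Proof. Step 1: the minimizer.* Applying $q\le1$ and Jensen's inequality to (2) gives

$$\frac d2\log t\le U(x,t)\le\frac d2\log(2\pi t)+\frac12\mathbb E_a\|\zeta\|^2.$$

The right side is quadratic in $x$. For $X\sim q$, the variable $D=U(X,t)+\log q(X)$ is therefore square integrable, and its mean is $K\ge0$. Thus $d^2\mathcal L(c)=(c+K)^2+\operatorname{Var}D$, which proves the first claim.

*Step 2: reflection.* From now on, $\|a\|^2\le d$ almost surely. Put $\varepsilon=(1-t)/t$ and $\delta=d\varepsilon$, so that $1/t=1+\varepsilon$. Take $a,a'\sim\pi$ and $X\sim q$ independent, and define

$$Y=X/\sqrt t,\qquad W=\sqrt\varepsilon\,\langle Y,a-a'\rangle,\qquad S=\frac\varepsilon2\big(\|a\|^2+\|a'\|^2\big).$$

Expanding the squares in the two Gaussian densities gives

$$F(Y,\sqrt\varepsilon)\,F(-Y,\sqrt\varepsilon)=q(Y)^2\,\mathbb E_{a,a'}\big[e^{W-S}\big]=q(Y)^2\,\mathbb E_{a,a'}\big[e^{-S}\cosh W\big]. \tag{13}$$

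The last equality holds because exchanging $a$ and $a'$ fixes $S$ and negates $W$. Since $X$ and $-X$ have the same law,

$$2K=\mathbb E\big[U(X,t)+U(-X,t)+2\log q(X)\big].$$

Substitute (5) and (13), and use $2\,\mathbb E[\log q(X)-\log q(Y)]=d\varepsilon$. The result is

$$2K=d\big(\varepsilon-\log(1+\varepsilon)\big)-J,\qquad J=\mathbb E_Y\log\mathbb E_{a,a'}\big[e^{-S}\cosh W\big]. \tag{14}$$

As $\cosh W\ge1$ and $S\le\delta$, we have $J\ge-\delta$ and hence $K\le\delta$. This is the first bound in (12).

*Step 3: the remainder.* Both $K$ and $\frac{1-t}2\|m\|^2$ lie in $[0,\delta]$, so the second bound in (12) holds when $\delta\ge1/4$. Assume $\delta<1/4$, so that also $\varepsilon<1/4$.

Given $a$ and $a'$, the variable $W$ is a centered Gaussian with variance $V=\varepsilon(1+\varepsilon)\|a-a'\|^2\le5\delta$. Thus $\mathbb E_YW^4=3V^2$ and $\mathbb E_Y\cosh W=e^{V/2}$. Set

$$R=\frac V2-S=-\varepsilon\langle a,a'\rangle+\frac{\varepsilon^2}2\|a-a'\|^2,\qquad |R|\le\delta+2\varepsilon\delta\le\tfrac32\delta<1.$$

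We have $\log\cosh w\ge w^2/2-w^4/12$, by integrating $(\log\cosh w)''=1-\tanh^2w\ge1-w^2$ twice from zero. Jensen's inequality then gives

$$J\ge\mathbb E[\log\cosh W-S]\ge\mathbb ER-\tfrac14\mathbb EV^2\ge\mathbb ER-\tfrac{25}4\delta^2. \tag{15}$$

In the other direction, $\log u\le u-1$ for $u>0$ and $e^r\le1+r+r^2$ for $|r|\le1$, so

$$J\le\mathbb E\big[e^{-S}\cosh W\big]-1=\mathbb E[e^R]-1\le\mathbb ER+\tfrac94\delta^2. \tag{16}$$

Finally, $\mathbb ER=-\varepsilon\|m\|^2+\varepsilon^2\,\mathbb E\|a-m\|^2$ and $\varepsilon-(1-t)=t\varepsilon^2$. Identity (14) therefore becomes

$$2K-(1-t)\|m\|^2=d\big(\varepsilon-\log(1+\varepsilon)\big)+\varepsilon^2\big(t\|m\|^2-\mathbb E\|a-m\|^2\big)+(\mathbb ER-J).$$

The first term on the right lies in $[0,d\varepsilon^2/2]$. The second has absolute value at most $d\varepsilon^2$, because both quantities in its parentheses lie in $[0,d]$. The third has absolute value at most $\frac{25}4\delta^2$, by (15) and (16). Since $d\varepsilon^2\le\delta^2$, the sum has absolute value at most $\frac{31}4\delta^2\le8\delta^2$. Dividing by two proves (12). □
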